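# Worst-Case Speed of Opinion Steering in Signed Time-Varying Networks: A Sharp Rate and Three Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the controller of Priya and Tripathy steers a signed network under the least favorable switching. Weights have magnitude at most one. In every window of length $T$, each follower is reachable from the agents receiving feedback through arcs of average magnitude at least $\delta$. Let $m$ be the size of the largest strongly connected group of followers. When the feedback agents do not listen to followers, we determine the worst exponential rate over all networks with a given $m$, for all $\delta$, $T$ and feedback gains, up to constants depending only on $m$. Its exponential factor is $\exp(-T\sum_{j=2}^m(j(1-\delta)-1)_+)$. We then fix any signed digraph, any proper feedback set reaching all agents, the gain and $\delta\in(0,1)$, and let $T\to\infty$. The worst rate is of order $1$, of order $1/T$, or exponentially small. We find both thresholds in $\delta$, including the behavior at equality. Neither depends on the signs or the gain.

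## I. INTRODUCTION

A public information campaign is useful only if it takes effect in reasonable time. Social ties are intermittent, and a group whose members are exposed at different times can keep an opinion alive by passing it among themselves. This raises a quantitative question: for what fraction of the time must ties be active, and which agents must receive feedback, to prevent such a relay?

Recently, Priya and Tripathy [1] designed a controller that drives the signed Laplacian model [2] to any prescribed opinion profile on a uniformly quasi-strongly $\delta$-connected network. Feedback is applied to a persistently structurally balanced root set. For $N$ agents and weights bounded by one, their contraction margin contains the factor $e^{-(N-1)d_0^2T}$, where $d_0$ is a longest path length and $T$ is the connectivity window. The estimate does not tell whether this slowness is real, or what causes it.

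Related estimates go back to Moreau [3]; see also Shi and Johansson [4]. The closest explicit bound we know is due to Ancona, Bentaibi and Rossi [5]. For a fixed graph of $\delta$-arcs of depth $d$, it gives, in our units, the margin $\frac12\big(\frac{\delta T}{1+\delta T}\big)^de^{-2dNT}$ over time $dT$. Cicolani, Continelli and Pignotti [6] allow delays and decaying excitation. Both margins are exponentially small in $T$ for every $\delta$.

Sharp results exist in other settings. Angeli and Bliman [7] give tight estimates for certain discrete-time algorithms. Chitour, Mason and Prandi [8] determine the order of the worst rate of persistently excited *symmetric* flows, and we use their notion of worst rate. Chitour and Sigalotti [9] found a bifurcation in the excitation level for linear systems with an intermittent input. Convergence and hitting times exponential in the network size appear in [10], [11].

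Motivated by these works, we prove two results for the controller of [1].

- Theorem 1 treats feedback agents that do not listen to followers. It gives a guaranteed rate and a network attaining it up to constants, for all $\delta$ and $T$. The exponent is a piecewise linear function of $\delta$.
- Theorem 2 treats each fixed signed digraph and feedback set as $T\to\infty$. It identifies three regimes. The middle one can occupy a whole interval of values of $\delta$ when feedback agents listen to followers.

Like Moreau [3], we enlarge a set of agents one at a time. The new ingredient is to track *for how long* this set is in partial agreement, measured against a filtered diameter, and to choose the next window accordingly.

Section II fixes notation and Section III states the problem. Section IV contains the lemmas and theorems. Examples, discussion and conclusions follow in Sections V–VII.

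## II. NOTATIONS AND PRELIMINARIES

### Notations

We write $x_+=\max\{x,0\}$, $\mathbf 1$ for the vector of ones, and $\mathbf b_i$ for the $i$th unit vector. The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\varrho$ is the spectral radius. An arc $(j,i)$ means that $i$ listens to $j$. SCC stands for strongly connected component. Positive constants $c,C$ may change from line to line.

### Preliminaries

The *rate* of a linear system with transition matrix $\Phi$ is
$$\lambda=\liminf_{t\to\infty}-t^{-1}\log\|\Phi(t,0)\|.$$
For a $T$-periodic system, $\lambda=-T^{-1}\log\varrho(\Phi(T,0))$.

Suppose a system with bounded coefficients is block triangular, and the transition matrices of its diagonal blocks are bounded by $Ce^{-\alpha(t-s)}$ for all $t\ge s$. Then $\lambda\ge\alpha$, by variation of constants. We also use the comparison principle for systems with nonnegative off-diagonal coefficients.

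## III. PROBLEM STATEMENT

### A. Network dynamics

Let $\mathcal G$ be a loopless digraph of permitted arcs on $V=\{1,\dots,N\}$, with signs $s_{ij}\in\{-1,1\}$. Let $S\subsetneq V$ be a *feedback set* from which every node is reachable. The nodes of $R=V\setminus S$ are *followers*. Opinions obey
$$\dot x_i=\sum_jw_{ij}(t)(s_{ij}x_j-x_i)+u_i,$$
that is, $\dot x=-L(t)x+u$. For a target $x_d$, the controller of [1] is $u=L(t)x_d-K(x-x_d)$. We take $K=\operatorname{diag}(\kappa_i)$, with $\kappa_i=\kappa>0$ on $S$ and $\kappa_i=0$ on $R$. The error $\xi=x-x_d$ satisfies
$$\dot\xi=-(L(t)+K)\xi. \tag{1}$$

### B. Arcs, connectivity and assumptions

Fix $T>0$ and $\delta\in(0,1]$. A *window* is any interval $[a,a+T]$ with $a\ge0$. An arc $(j,i)$ is a *$\delta$-arc* on a window $I$ if $\int_Iw_{ij}\ge\delta T$.

**Definition 1.** The weights are *admissible* if:

- **(A1)** each $w_{ij}$ is piecewise continuous, and vanishes unless $(j,i)$ is an arc of $\mathcal G$;
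- **(A2)** $0\le w_{ij}\le1$;
- **(A3)** on every window, each follower is reachable from $S$ along $\delta$-arcs.

The paths in (A3) may depend on the window. A general weight bound $M_0$ reduces to (A2) on replacing $(\delta,T,\kappa,\lambda)$ by $(\delta/M_0,M_0T,\kappa/M_0,\lambda/M_0)$.

### C. The worst-case steering rate

**Definition 2.** The *steering rate* $\lambda^*$ is the infimum of the rate of (1) over all admissible weights.

Our goal is to estimate $\lambda^*$ from both sides. Two integers $m\le n$ govern the answer:

- $m$ is the largest size of an SCC of the induced graph $\mathcal G[R]$;
- $n$ is the largest number of followers in an SCC of $\mathcal G$.

Put $\sigma=1-\delta$ and $\mu=\min\{1,\delta(1+T)\}$, and define
$$E_m=\sum_{j=2}^m(j\sigma-1)_+,\qquad \Lambda_m=(1-m\sigma)_++\frac{\mu^m}{1+T}\,e^{-E_mT}. \tag{2}$$
Note that $\Lambda_m$ is nonincreasing in $m$.

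## IV. STEERING RATE ANALYSIS

Six lemmas precede the theorems. The first reduces (1) to the unsigned system
$$\dot y_i=\sum_{j\in W\setminus\{i\}}w_{ij}(t)(y_j-y_i),\qquad i\in W,\quad 0\le w_{ij}\le1, \tag{3}$$
on a set $W$ with a distinguished node $0$. For $B\subseteq W$, write $D_B=\max_By-\min_By$, and let $D=D_W$. The diameter $D$ is nonincreasing.

Let $\Phi$ be the transition matrix of (1), and let $\Psi$ be that of (1) with all signs positive. For $U\subseteq V$, let $\Psi_U$ be the transition matrix generated by the principal $U$-block of the latter system. The matrices $\Psi$ and $\Psi_U$ are nonnegative, with row sums at most one.

**Lemma 1.** *For admissible weights, $|\Phi|\le\Psi$ entrywise. Given $U\subseteq V$, consider (3) on $W=U\cup\{0\}$, with the original weights inside $U$ and*
$$w_{0i}=0,\qquad w_{i0}=\min\Big\{1,\ \kappa_i+\sum_{j\in V\setminus U}w_{ij}\Big\}.$$
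*Its solution with $y_0(t_0)=0$ and $y_U(t_0)=\mathbf 1$ satisfies $\|\Psi_U(t,t_0)\|\le D(t)$. Moreover, if $\{0\}\cup(U\cap S)\subseteq B\subsetneq W$, then on every window some $\delta$-arc leaves $B$.*

*Proof.* Almost everywhere, $\frac d{dt}|\xi_i|\le\sum_jw_{ij}(|\xi_j|-|\xi_i|)-\kappa_i|\xi_i|$, so comparison gives the first claim. Truncating $w_{i0}$ at one only reduces the damping, which gives the second.

For the last claim, take a path of $\delta$-arcs from $S$ to a node of $U\setminus B$, and consider its first arc entering $U\setminus B$. If the tail lies in $U$, this arc leaves $B$. Otherwise, the arc from $0$ to the same head is a $\delta$-arc. ∎

In Lemmas 2–5, $m\ge1$ is any integer, $W=\{0,\dots,m\}$, and constants depend only on $m$. For a solution of (3) with $D(t_0)>0$, define the *filtered diameter* by
$$\dot{\bar D}=D-\bar D,\qquad \bar D(t_0)=D(t_0).$$
It is positive, nonincreasing and at least $D$. For $0\in B\subseteq W$, put
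$$g_B=1-D_B/\bar D\in[0,1].$$
Then $g_{\{0\}}\equiv1$ and $\dot{\bar D}=-g_W\bar D$, so
$$D(t)\le D(t_0)\exp\Big(-\int_{t_0}^tg_W\Big). \tag{4}$$
For $\theta>0$ and a window $I$, set
$$\mathcal M_B(\theta,I)=\int_I\min\{1,g_B/\theta\}.$$
This is a relaxed measure of the time that $g_B$ spends above $\theta$.

**Lemma 2.** *Let $0,j\in B$, $i\in W\setminus B$, $B'=B\cup\{i\}$, $b=|W\setminus B|$ and $\gamma=e^{-m-1}$.*

*(a) For $t\ge s\ge t_0$, $g_B(t)\ge e^{-b(t-s)}g_B(s)$.*

*(b) For $t\ge t_0+1$, $g_{B'}(t)\ge\gamma\int_{t-1}^tw_{ij}g_B$.*

*(c) If $(j,i)$ is a $\delta$-arc on a window $I\subset[t_0+1,\infty)$, then*
$$\mathcal M_{B'}(\gamma\theta,I)\ge\mathcal M_B(\theta,I)-\sigma T-1.$$

*Proof.* (a) Only nodes outside $B$ can raise $\max_By$ or lower $\min_By$. Hence $\dot D_B\le b(D-D_B)$ a.e. Since $b\ge1$,
$$\tfrac d{dt}(\bar D-D_B)\ge-(\bar D-D)-b(D-D_B)\ge-b(\bar D-D_B).$$
Apply Grönwall's inequality and use $\bar D(t)\le\bar D(s)$.

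(b) A nonnegative solution $v$ of (3) satisfies $\dot v_l\ge-mv_l$ for every $l$, and $\dot v_i\ge-mv_i+w_{ij}v_j$. As $w_{ij}\le1$, these inequalities give
$$\min_{B'}v(t)\ge e^{-m}\int_{t-1}^tw_{ij}(s)\min_Bv(s)\,ds.$$
Let $\alpha=\min_Wy(t-1)$. Apply this to $y-\alpha\mathbf 1$ and to $(\alpha+\bar D(t-1))\mathbf 1-y$, and add:
$$\bar D(t-1)-D_{B'}(t)\ge e^{-m}\int_{t-1}^tw_{ij}(s)\big(\bar D(t-1)-D_B(s)\big)ds\ge e^{-m}\bar D(t)\int_{t-1}^tw_{ij}g_B.$$
The filter equation gives $\bar D(t)\ge e^{-1}\bar D(t-1)+(1-e^{-1})D_{B'}(t)$. Thus $\bar D(t)-D_{B'}(t)$ is at least $e^{-1}$ times the left side above, which proves (b).

(c) Let $\phi=w_{ij}\min\{1,g_B/\theta\}\in[0,1]$. By (b), $\min\{1,g_{B'}(t)/(\gamma\theta)\}\ge\int_{t-1}^t\phi$. Integrating over $I$ gives $\mathcal M_{B'}(\gamma\theta,I)\ge\int_I\phi-1$. Finally, $\phi\ge\min\{1,g_B/\theta\}-(1-w_{ij})$ and $\int_I(1-w_{ij})\le\sigma T$. ∎

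Adding an agent therefore costs about $\sigma T$ units of time. The next lemma recovers time by lowering the level and moving the window.

**Lemma 3.** *Let $I=[a,a+T]$ and $b\ge1$. Let $f\ge0$ be continuous on $[a,\infty)$, with $f(t)\ge e^{-b(t-s)}f(s)$ for $t\ge s$.*

*(a) If $\int_I\min\{1,f\}\ge\nu\ge2$ and $r\ge0$, then some window $I'$ starting in $I$ satisfies*
$$\int_{I'}\min\{1,e^{br}f\}\ge\min\{T,\nu+r-1\}.$$

*(b) If $\int_If\ge2$, then $e^{bT}f\ge1$ throughout some window starting in $I$.*

*Proof.* (a) Put
$$p(u)=\int_I\min\{1,e^{bu}f\},\qquad q(u)=\int_{I\cap\{e^{bu}f<1\}}e^{bu}f.$$
By Fubini's theorem, $p(u)=p(0)+b\int_0^uq$. By dominated convergence, $q$ is right-continuous. If $q\ge1$ on $[0,r]$, take $I'=I$.

Otherwise, let $u=\inf\{u'\in[0,r]:q(u')<1\}$. Then $q(u)\le1$ and $p(u)\ge\nu+u$. The closed set $Z=\{t\in I:e^{bu}f(t)\ge1\}$ therefore has measure $|Z|\ge\nu+u-1>0$. Let $I'$ start at $\min Z$, so that $Z\subseteq I'$.

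We have $e^{br}f\ge1$ on $Z+[0,r-u]$. Every component of $I'\setminus Z$ has its left endpoint in $Z$. If some component has length at least $r-u$, then $Z+[0,r-u]$ meets $I'$ in measure at least $|Z|+r-u\ge\nu+r-1$. If none does, it covers $I'$.

(b) If $f\ge1$ somewhere in $I$, start the window there. Otherwise, apply (a) with $\nu=2$ and $r=T$. ∎

**Lemma 4.** *Suppose that, on every window, every set $B$ with $0\in B\subsetneq W$ has an outgoing $\delta$-arc. With $H=3m(1+T)$, every solution of (3) satisfies*
$$D(t)\le D(t_0)\exp\big(-c\Lambda_m(t-t_0-H-1)\big). \tag{5}$$

*Proof.* By (4), it suffices to prove $\int_Jg_W\ge c(1+T)\Lambda_m$ for every interval $J\subset[t_0+1,\infty)$ of length $H$. Steps 1–3 show that
$$\int_Jg_W\ge c\mu^me^{-E_mT}, \tag{6}$$
and Step 4 supplies the other term of (2).

**Step 1** ($\delta T\ge3$). Define
$$\chi_k=k\sigma T+k+2-T,\qquad \nu_k=2+(-\chi_k)_+,\qquad r_k=1+(\chi_{k+1})_+-(\chi_k)_+.$$
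Then $\chi_1\le0$, $r_k\ge1$, $2\le\nu_k\le\nu_1=\delta T-1$, and
$$\nu_k+r_k-\sigma T-2=\nu_{k+1}.$$
For $k=1,\dots,m$, we construct a set $B_k\ni0$ of size $k+1$, a level $\theta_k$ and a window $I_k$ with $\mathcal M_{B_k}(\theta_k,I_k)\ge\nu_k$.

For $k=1$, apply Lemma 2(c) to $B=\{0\}$ and $\theta=1$ on the first window of $J$. This gives $\theta_1=\gamma$.

Given stage $k<m$, Lemma 2(a) allows us to apply Lemma 3(a) to $f=g_{B_k}/\theta_k$, with $b=m-k$ and $r=r_k$. Call the resulting window $I_{k+1}$. Apply Lemma 2(c) to a $\delta$-arc leaving $B_k$ on this window. With $\theta_{k+1}=\gamma e^{-(m-k)r_k}\theta_k$, we get
$$\mathcal M_{B_{k+1}}(\theta_{k+1},I_{k+1})\ge\min\{T,\nu_k+r_k-1\}-\sigma T-1=\nu_{k+1}.$$

At the end, $B_m=W$ and $I_m\subset J$, so $\int_Jg_W\ge2\theta_m$. Summation by parts gives
$$\sum_{k=1}^{m-1}(m-k)r_k=\binom m2+\sum_{j=2}^m(\chi_j)_+\le E_mT+C.$$
Hence $\theta_m\ge ce^{-E_mT}$, and (6) follows.

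**Step 2** ($T\ge1$, $\delta T<3$). We now keep $g_{B_k}\ge\theta_k$ on a whole window $I_k=[a_k,a_k+T]$. Start with $B_0=\{0\}$, $\theta_0=1$ and $a_0=\min J$. Add to $B_k$ the head of an outgoing $\delta$-arc on $I_k$. By Lemma 2(b),
$$\int_{a_k}^{a_k+T+1}g_{B_{k+1}}\ge\gamma\theta_k\delta T. \tag{7}$$
One of the windows $I_k$ and $I_k+1$ carries at least half of this integral. If $k+1<m$, Lemma 3(b) therefore gives the next stage, with
$$\theta_{k+1}=\tfrac14\gamma\delta T\,e^{-(m-k-1)T}\theta_k,\qquad a_k\le a_{k+1}\le a_k+T+1.$$
For $k=m-1$, (7) shows that the integral of $g_W$ over the first $m(T+1)$ time units of $J$ is at least $c(\delta T)^me^{-\binom m2T}$. Since $\delta T\ge\mu/2$ and $\binom m2-E_m\le m^2\delta$, this gives (6).

**Step 3** ($T<1$). Let $T'=\lceil1/T\rceil T\in[1,2)$. At most $m^2$ arcs leave any set $B$, so the hypothesis also holds with $(\delta/m^2,T')$ in place of $(\delta,T)$. Step 2 gives an integral of at least $c\delta^m$ within $3m$ time units. As $\mu\le2\delta$, (6) follows.

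**Step 4** (The linear term). Suppose $m\sigma<1$, so that $E_m=0$. Applying Lemma 2(c) $m$ times on one window gives
$$\int_Jg_W\ge\gamma^m\big((1-m\sigma)T-m\big).$$
If $(1-m\sigma)T\ge2m$, this is at least $c(1+T)(1-m\sigma)$. Otherwise,
$$(1+T)(1-m\sigma)\le(2m+1)\mu\le(2m+1)e\,\mu^m,$$
because $1-m\sigma\le\delta$ and $\mu\ge\delta>1-1/m$. In that case (6) already suffices. ∎

We next show that Lemma 4 is sharp. The *traveling-gap network* on $\{0,\dots,m\}$ has two kinds of arcs:

- a backward arc $(l,i)$ of constant weight one whenever $1\le i<l\le m$;
- a forward arc $(j-1,j)$ for $1\le j\le m$, whose weight $w_j$ is zero on $[(j-1)\sigma T,j\sigma T)+T\mathbb Z$ and one elsewhere.

Every arc is a $\delta$-arc on every window.

**Lemma 5.** *On the traveling-gap network with $y_0\equiv0$, the system (3) for $(y_1,\dots,y_m)$ has rate $\lambda\le C\Lambda_m$.*

*Proof.* Start from $y_1(0)=\dots=y_m(0)=1$, and let $\varrho$ be the spectral radius of the period map.

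**Step 1** (A cascade). The differences $d_j=y_j-y_{j-1}$ satisfy $d_1=y_1\ge0$ and
$$\dot d_j=w_{j-1}d_{j-1}-(w_j+m-j+1)d_j,\qquad d_j(0)=0\quad(2\le j\le m).$$
Hence all $d_j\ge0$, $y_1\le y_m$, and $\dot y_m=-w_md_m\le0$. Drop the terms $-w_jd_j$ and integrate successively. Using $\sum_{j=2}^m(m-j+1)(t_j-t_{j-1})=\sum_{j=2}^m(t_j-t_1)$, we obtain
$$-\dot y_m(t_m)\le\int_{0\le t_1\le\dots\le t_m}y_m(t_1)w_1(t_1)\prod_{j=2}^mw_j(t_j)e^{-(t_j-t_1)}\,dt_1\cdots dt_{m-1}. \tag{8}$$
For $m=1$ there is no integration. By induction on $j$, the integrand vanishes unless $t_j\ge j\sigma T$ for every $j$. In other words, influence cannot overtake the gap.

**Step 2** (A first bound). For $1\le i<m$ we have $\dot y_i\ge y_m-my_i$. Since $y_m$ is nonincreasing, $y_i\ge y_m/m$ at all times. The spectral radius of a nonnegative matrix is at least its smallest row sum, so
$$y_m(kT)\le m\varrho^k\qquad(k\ge0). \tag{9}$$
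By (8), $y_m=1$ on $[0,m\sigma T]$. Also $\dot y_m\ge-y_m$. Taking $k=1$ in (9) gives
$$\lambda\le(1-m\sigma)_++T^{-1}\log m. \tag{10}$$

**Step 3** (Loss per period). Lemma 4 gives $y_m\to0$ and $\varrho<1$. Integrate (8) over $t_m\ge0$ and split the range of $t_1$ into periods. By (9),
$$1\le\ell\sum_{k\ge0}y_m(kT)\le\frac{m\ell}{1-\varrho},$$
where
$$\ell=\int_{\sigma T}^T\prod_{j=2}^m\Big(\int_{\max\{t_1,j\sigma T\}}^\infty w_j(t)e^{-(t-t_1)}dt\Big)dt_1.$$
For every $a$,
$$\int_a^\infty w_j(t)e^{-(t-a)}dt\le\min\Big\{1,\frac{\delta T}{1-e^{-T}}\Big\}\le\mu.$$
The $j$th factor in $\ell$ is thus at most $\mu e^{-(j\sigma T-t_1)_+}$. With $u=T-t_1\in[0,\delta T]$, retaining $u$ only in the term $j=m$ gives
$$\sum_{j=2}^m(j\sigma T-t_1)_+\ge E_mT+\big(u-(1-m\sigma)_+T\big)_+.$$
For $m=1$ both sides vanish. Consequently,
$$\ell\le\mu^{m-1}e^{-E_mT}\big((1-m\sigma)_+T+\min\{1,\delta T\}\big)\le2T\Lambda_m,$$
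where we used $\min\{1,\delta T\}\le2\mu T/(1+T)$. Hence $1-\varrho\le2mT\Lambda_m$.

If $T\Lambda_m\le1/(4m)$, then $\lambda=-T^{-1}\log\varrho\le4m\Lambda_m$. Otherwise, (10) gives $\lambda\le(1+4m\log m)\Lambda_m$. ∎

The last lemma passes an opinion from one follower to another without cancellation between paths of opposite sign. Fix a spanning forest $F$ of $\mathcal G$ rooted at $S$. Each follower has one incoming arc in $F$, and the nodes of $S$ have none.

**Lemma 6.** *Let $u\ne v$ be followers, with $v$ reachable from $u$ in $\mathcal G$. There are constant weights in $[0,1]$ on the arcs of $\mathcal G$, zero on all arcs into $u$ and one on all other arcs of $F$, such that*
$$\lim_{t\to\infty}e^{-(L+K)t}=h\,\mathbf b_u^\top\quad\text{with }h_v\ne0.$$
*If $\kappa\ge1$, one can arrange $|h_v|\ge(1+\kappa)^{-C}$, with $C$ depending only on $N$.*

*Proof.* Delete the arcs into $u$. Define the *level* of a node as the least number of non-forest arcs on a path from $u$ to it. Let $p$ be the level of $v$, and choose a simple path $\pi$ attaining it. Give the non-forest arcs of $\pi$ weight $\eta\in(0,1]$ and call them *selected*. Give all other non-forest arcs weight zero.

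Row $u$ of $L+K$ is zero. Every node is reachable from $S\cup\{u\}$ along the remaining forest arcs. The unsigned system on $V\setminus\{u\}$ is therefore exponentially stable, and by comparison so is the signed one. The limit thus exists, and
$$h=\mathbf b_u+(Q+\eta Q')h.$$
Here $Q$ and $Q'$ have entries $s_{ij}/\Delta_i$ on the remaining forest arcs and on the selected arcs, respectively, and zeros elsewhere. The denominators $\Delta_i=(L+K)_{ii}$ lie in $[\min\{1,\kappa\},N+\kappa]$ for $i\ne u$.

The matrix $Q$ is nilpotent. Hence $P=\sum_{k<N}Q^k$ and $Q'$ are bounded in terms of $N$ and $\min\{1,\kappa\}$, uniformly in $\eta$. For small $\eta$,
$$h=\sum_{k\ge0}\eta^k(PQ')^kP\,\mathbf b_u.$$
The $v$th entry of the $k$th term is a sum over walks from $u$ to $v$ with $k$ selected arcs. There are none for $k<p$.

On such a walk with $k=p$, minimality forces the head of the $r$th selected arc to have level $r$. That arc is therefore the $r$th selected arc of $\pi$. Forest paths are unique, so the walk is $\pi$. It follows that
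$$|h_v|\ge\eta^p\big((N+\kappa)^{-N}-C'\eta\big)\qquad(0<\eta\le1/C'),$$
where $C'\ge1$ depends only on $N$ and $\min\{1,\kappa\}$. Take $\eta=(N+\kappa)^{-N}/(2C')$. ∎

We can now state the main results. From here on, $m$ and $n$ are the graph parameters of Section III-C.

**Theorem 1.** *There are constants $c_m,C_m>0$, depending only on $m$, such that the following hold for all $\delta\in(0,1]$, $T>0$ and $\kappa>0$.*

*(a) If $\mathcal G$ has no arc from $R$ to $S$, then $\lambda^*\ge\min\{\kappa,c_m\Lambda_m\}$, for any signs and any number of agents.*

*(b) For the graph of the traveling-gap network, with positive signs and $S=\{0\}$, one has $\lambda^*\le\min\{\kappa,C_m\Lambda_m\}$.*

*Proof.* (a) The unsigned system is block triangular, with blocks $S$ and the SCCs $U$ of $\mathcal G[R]$. We have $\|\Psi_S(t,s)\|\le e^{-\kappa(t-s)}$. By Lemmas 1 and 4, each $\Psi_U$ decays at rate at least $c_m\Lambda_{|U|}\ge c_m\Lambda_m$, uniformly in the initial time. The claim follows from $|\Phi|\le\Psi$.

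(b) The root error decays at rate exactly $\kappa$. Lemma 5 applies to the solutions with zero root error. ∎

The restriction in (a) is the one used in [1, Lemma 2]. We now remove it and treat each graph individually.

**Theorem 2.** *Fix $\mathcal G$, its signs, $S$, $\kappa>0$ and $\delta\in(0,1)$. There are $c,C>0$, depending on these data, such that the following hold for all sufficiently large $T$.*

*(i) If $\delta>1-1/n$, then $c\le\lambda^*\le C$.*

*(ii) If $1-1/m\le\delta\le1-1/n$, then $c/T\le\lambda^*\le C/T$.*

*(iii) If $\delta<1-1/m$, then $cT^{-1}e^{-E_mT}\le\lambda^*\le e^{-cT}$.*

*Moreover, if $1-1/m<\delta\le1-1/n$ and $\kappa\ge1$, then*
$$c_N\log(1+\kappa)\le\liminf_{T\to\infty}T\lambda^*\le\limsup_{T\to\infty}T\lambda^*\le C_N\log(1+\kappa), \tag{11}$$
*with positive constants depending only on $N$.*

*Proof.* **Step 1** (Regime (i)). The upper bound holds because $\|L+K\|\le2N+\kappa$.

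For the lower bound, let $U$ be an SCC of $\mathcal G$ and form the system of Lemma 1. Each $i\in U\cap S$ has $w_{i0}\ge\min\{1,\kappa\}$ at all times. Repeated use of Lemma 2(b) gives $g_B\ge c$ on $[t_0+N,\infty)$ for $B=\{0\}\cup(U\cap S)$.

At most $n$ nodes of $U$ lie outside $B$. Add them using Lemmas 1 and 2(c). For large $T$ and every window $I\subset[t_0+N,\infty)$, this gives
$$\int_Ig_W\ge c\big((1-n\sigma)T-n\big)\ge c'T.$$
By (4), every diagonal block $\Psi_U$ decays at rate at least $c'$, uniformly in the initial time. This proves (i).

**Step 2** (The remaining lower bounds). Let $z(t)=\Psi(t,s)\mathbf 1$. For $i\in S$ we have $\dot z_i\le(N-1)(1-z_i)-\kappa z_i$. Thus, for $t\ge s+1$,
$$z_i(t)\le\varepsilon:=\frac{N-1+\kappa e^{-\kappa}}{N-1+\kappa}<1.$$
By comparison, $z_R(t)\le\varepsilon\mathbf 1+(1-\varepsilon)\Psi_R(t,s+1)\mathbf 1$.

Suppose $\|\Psi_U(a+\tau,a)\|\le\beta$ for all $a$ and all SCCs $U$ of $\mathcal G[R]$. Order these SCCs topologically. By induction and comparison, the entries of $\Psi_R(t,a)\mathbf 1$ on the first $k$ of them are at most $k\beta$ for all $t\ge a+k\tau$. Therefore
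$$\|\Psi(s+1+N\tau,s)\|\le\varepsilon+(1-\varepsilon)N\beta\qquad\text{for all }s. \tag{12}$$

By Lemmas 1 and 4, we can take $\beta=1/(2N)$ with $\tau\le C(T+1/\Lambda_m)\le CTe^{E_mT}$ for large $T$. Iterating (12) gives $\lambda^*\ge cT^{-1}e^{-E_mT}$. This is the lower bound in (iii), and also in (ii), where $E_m=0$.

If $m\sigma<1$, take instead $\tau=2(H+1)$. Then (5) allows $\beta\to0$ as $T\to\infty$, and (12) gives
$$\liminf_{T\to\infty}T\lambda^*\ge\frac{\log(1/\varepsilon)}{6mN}.$$
For $\kappa\ge1$, we have $1/\varepsilon\ge1+\kappa/(2N)\ge(1+\kappa)^{1/(2N)}$. This proves the lower bound in (11).

**Step 3** (Upper bounds in (ii) and (11)). Suppose $n\sigma\ge1$, so that $n\ge2$. Let $v_1,\dots,v_n$ be followers in one SCC of $\mathcal G$, and set $v_{n+1}=v_1$. Divide each period of length $T$ into $n$ equal phases. In phase $k$, use the weights of Lemma 6 for the pair $(v_k,v_{k+1})$, with limit vector $h^{(k)}$.

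Each arc of $F$ has weight one except during at most one phase, whose length is $T/n\le\sigma T$. The weights are therefore admissible. As $T\to\infty$,
$$\Phi(T,0)\to h^{(n)}\mathbf b_{v_n}^\top\cdots h^{(1)}\mathbf b_{v_1}^\top.$$
The limit has rank one and trace $\prod_kh^{(k)}_{v_{k+1}}\ne0$. By continuity of the spectral radius,
$$\limsup_{T\to\infty}T\lambda^*\le-\sum_{k=1}^n\log\big|h^{(k)}_{v_{k+1}}\big|.$$
Both upper bounds follow from Lemma 6.

**Step 4** (Upper bound in (iii)). Suppose $m\sigma>1$. Choose a closed walk $u_0,\dots,u_q=u_0$ in $\mathcal G[R]$ that visits all nodes of an SCC of size $m$. Put $\tau=(\sigma-1/m)T/q$. Follow the walk once per period, using two kinds of phases.

- *Holding.* At the first visit to a node, switch off all arcs into it for time $(T-q\tau)/m$.
- *Passing.* For a step $(u,v)$, switch off all arcs into $u$ or $v$, except $(u,v)$, for time $\tau$.

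All other arcs have weight one. Each arc is off for at most $T/m+q\tau=\sigma T$ per period, so the weights are admissible.

Holding preserves the error of the current node. During passing, $\xi_u$ is constant and $\dot\xi_v=s_{vu}\xi_u-\xi_v$. Let $\varsigma$ be the product of the signs along the walk. Since $\|\xi\|$ is nonincreasing,
$$|\xi_{u_0}(T)-\varsigma\,\xi_{u_0}(0)|\le2qe^{-\tau}\|\xi(0)\|.$$
Thus one row of $\Phi(T,0)-\varsigma\,\mathrm{Id}$ has absolute sum at most $2qe^{-\tau}$, and the others have absolute sums at most $2$. With $\varrho=\varrho(\Phi(T,0))\le1$,
$$(1-\varrho)^N\le|\det(\Phi(T,0)-\varsigma\,\mathrm{Id})|\le2^Nqe^{-\tau}.$$
As $\tau$ is a positive multiple of $T$, this gives $\lambda^*\le e^{-cT}$ for large $T$. ∎

## V. ILLUSTRATIVE EXAMPLES

For three followers, the exponent in Theorem 1 is
$$E_3=\begin{cases}3-5\delta,&0<\delta\le1/2,\\ 2-3\delta,&1/2\le\delta\le2/3,\\ 0,&2/3\le\delta\le1.\end{cases}$$
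On the traveling-gap network, where $d=3$ and $N=4$, the estimate of [5] has exponent $24$ for every $\delta$. For general $m$, its exponent on this network is $2m(m+1)$, whereas $E_m\le m(m-1)/2$.

Next, consider eight agents on a bidirectional ring with arbitrary signs. Theorem 2 gives the following regimes for $0<\delta<1$.

| Feedback set | $m$ | $n$ | Exponentially small rate | Rate of order $1/T$ | Rate of order $1$ |
|---|---|---|---|---|---|
| $\{1\}$ | 7 | 7 | $\delta<6/7$ | $\delta=6/7$ | $\delta>6/7$ |
| $\{1,5\}$ | 3 | 6 | $\delta<2/3$ | $2/3\le\delta\le5/6$ | $\delta>5/6$ |
| $\{1,3,5,7\}$ | 1 | 4 | never | $\delta\le3/4$ | $\delta>3/4$ |

Finally, path length does not decide the regime. A directed path of any length, with feedback at its first node, has $n=1$ and is always in regime (i). A root with direct arcs to two followers who listen to each other is in regime (iii) whenever $\delta<1/2$.

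## VI. DISCUSSION

Theorem 2 gives a rule for placing feedback. For fixed $\delta\in(0,1)$, a feedback set reaching all agents avoids exponential slowdown exactly when every SCC left after its removal has at most $1/(1-\delta)$ agents. For $\delta<1/2$, this means that it meets every directed cycle. Such feedback vertex sets are known from the control of regulatory networks [12]. Raising the gain moves neither threshold. In the range covered by (11), it improves the rate only logarithmically.

Structural balance plays no part in the thresholds. Our lower bounds on the rate use only the comparison in Lemma 1, so they also hold when the signs vary with time. Lemma 4 allows node $0$ to listen to the others. Together with Lemma 5, it therefore shows that $\Lambda_m$ is, up to constants depending on $m$, the optimal guaranteed consensus rate in Moreau's fixed-root theorem [3] for $m+1$ agents with weights at most one.

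Three limitations remain. We have not optimized the constants $c_m$ and $C_m$. The exponent $E_m$ is sharp over the class of graphs, but we have not determined the exponent of each individual graph in regime (iii); for a fixed shallow graph of $\delta$-arcs, the bound of [5] can be the better one. Lastly, as in [1], we require connectivity on every window and the exact feedforward input $L(t)x_d$.

## VII. CONCLUSION

For bounded weights and feedback agents that do not listen to followers, we determined the worst steering rate over all networks with a given largest follower component, up to constants depending only on its size $m$. For each fixed signed graph and feedback set, long windows produce the three regimes of Theorem 2, separated by $\delta=1-1/m$ and $\delta=1-1/n$. The exact exponent of a prescribed graph in the slowest regime is left for future work.

## REFERENCES

[1] S. Priya and T. Tripathy, "Steering opinion dynamics in signed time-varying networks via external control input," arXiv:2511.09152, 2025.

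[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[4] G. Shi and K. H. Johansson, "Robust consensus for continuous-time multiagent dynamics," *SIAM J. Control Optim.*, vol. 51, 2013.

[5] F. Ancona, M. Bentaibi, and F. Rossi, "Exponential convergence of multiagent systems with lack of connection," arXiv:2510.11334, 2025.

[6] C. Cicolani, E. Continelli, and C. Pignotti, "Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs," arXiv:2608.27263, 2026.

[7] D. Angeli and P.-A. Bliman, "Tight estimates for convergence of some non-stationary consensus algorithms," arXiv:0706.0630, 2007.

[8] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

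[9] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, 2010.

[10] M. Cao, D. A. Spielman, and A. S. Morse, "A lower bound on convergence of a distributed network consensus algorithm," in *Proc. IEEE Conf. Decision and Control*, 2005.

[11] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world (cover time of a simple random walk on evolving graphs)," in *Proc. ICALP*, 2008.

[12] B. Fiedler, A. Mochizuki, G. Kurosawa, and D. Saito, "Dynamics and control at feedback vertex sets. I: Informative and determining nodes in regulatory networks," *J. Dynam. Differential Equations*, vol. 25, 2013.
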